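\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\MA}{\overline{\mathbf{A}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\sn}{|\!|\!|}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Direct Proof of the Strict Anisotropic Norm Bounded Real Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with stable linear discrete time invariant
systems driven by stationary Gaussian disturbances of bounded mean
anisotropy. The Strict Anisotropic Norm Bounded Real Lemma of
Tchaikovsky, Kurdyukov and Timin states that a linear matrix
inequality and a determinant inequality together suffice to keep the
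anisotropic norm of such a system below a threshold. A short proof of
this result is given. Completing the square in the matrix inequality
produces an auxiliary filter, and the norm bound expresses the fact
that the output of this filter has nonnegative mean anisotropy. The
only analytic tool is Jensen's formula for a scalar rational
function. Neither a Riccati equation nor a worst-case disturbance is
involved.
\end{abstract}

\section{Introduction}

The anisotropy-based theory of robust control was initiated by
Vladimirov, Kurdyukov and Semyonov \cite{SVK,VKS95,VKS96}; see
\cite{KABG} for a survey. It describes an uncertain random
disturbance by its mean anisotropy, an entropy rate which measures
how far the disturbance is from Gaussian white noise with a scalar
covariance matrix. The $a$-anisotropic norm of a linear discrete time
invariant (LDTI) system is its worst root mean square gain over
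disturbances of mean anisotropy at most $a$. As $a$ grows from zero
to infinity, this norm moves from the scaled $\calH_2$ norm to the
$\calH_\infty$ norm.

State-space equations for the norm were obtained in
\cite{VKS96,DVKS} by identifying the worst-case disturbance.
Kurdyukov, Maximov and Tchaikovsky \cite{KMT} then established the
Anisotropic Norm Bounded Real Lemma (ANBRL), which compares the norm
with a threshold by means of the stabilizing solution of an algebraic
Riccati equation. Its finite horizon version is proved in \cite{MKV}
by Lagrange multipliers, an analysis of the resulting one-parameter
family of disturbances, and an exact factorization. A Riccati type
result for systems with multiplicative noise is due to Stoica and
Yaesh \cite{SY}.

Tchaikovsky, Kurdyukov and Timin \cite{TKT} replaced the Riccati
equation by a linear matrix inequality (LMI). Their Strict
Anisotropic Norm Bounded Real Lemma (SANBRL) is a convex sufficient
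condition, on which the controller synthesis of \cite{TKTsyn} is
built. The proof in \cite{TKT} is a reduction to ANBRL. It turns the
LMI into a Riccati inequality, invokes an existence and comparison
theorem to obtain a solution of the Riccati equation, shows with a
further Riccati identity that this solution is stabilizing, and
transfers the determinant inequality to it. The passage from there to
the anisotropic norm is left to \cite{KMT}.

The purpose of the present paper is to derive SANBRL straight from
the definition of the norm. The blocks of the LMI define a square
filter $H$ such that
\[
 q\|FG\|_2^2+\|HG\|_2^2\leqslant\|G\|_2^2,
\]
where $F$ is the system, $G$ is the filter that shapes the
disturbance, and $q>0$ is the scalar variable of the LMI. Since the
mean anisotropy of $HG$ is nonnegative, the second term cannot be
small, and so the first cannot be large. This argument replaces both
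the Riccati reduction and ANBRL itself. As in \cite{TKT}, the theorem
asserts sufficiency only, and we do not address the converse.

The ingredients are known. The step from an LMI to a frequency domain
inequality is the easy half of the Kalman--Yakubovich--Popov lemma
(see e.g.\ \cite{W}). When $H$ is formed from the stabilizing Riccati
solution, it is the inverse of the worst-case shaping filter of
\cite{VKS96,DVKS}; see also \cite[Section~6]{V} and the analogous
factor in \cite{MKV}. Evaluating a log-determinant integral through
the value of a spectral factor at one point is standard in minimum
entropy $\calH_\infty$ control \cite{MG,IM}, and the behaviour of
mean anisotropy in filter connections was studied by Kurdyukov and
Vladimirov \cite{KV}. Our contribution is to combine these ideas so
that $H$ need be neither an exact spectral factor nor known to have a
stable inverse. It can therefore be read off from any solution of the
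LMI.

Section~\ref{sect:background} recalls the definitions.
Section~\ref{sect:main} contains the proof of SANBRL, followed by the
form of the criterion that is linear in the squared threshold and by
its two limiting cases. Section~\ref{sect:conclusion} sums up.

\subsection{Notation}

We write $M^\T$, $M^*$, $\tr M$ and $\rho(M)$ for the transpose,
conjugate transpose, trace and spectral radius of a matrix $M$, and
$I_m$ for the identity matrix of order $m$. For Hermitian matrices,
$\succ$ and $\succcurlyeq$ are the definite and semidefinite orders,
and $M^{1/2}$ is the positive definite square root of $M\succ0$.

The variable $z$ corresponds to the unit delay, so that stable
transfer functions are analytic in the disc $|z|<1$. The Hardy spaces
of $(p\times m)$-matrix-valued functions in this disc are
$\calH_2^{p\times m}$ and $\calH_\infty^{p\times m}$, and
$\wh G(\omega)$ is the boundary value of $G$ at $z=\e^{i\omega}$. The
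average over frequencies and the $\calH_2$ norm are
\[
 \langle f\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega,
 \qquad
 \|G\|_2:=\langle\tr(\wh G\wh G^*)\rangle^{1/2}.
\]
The norm $\|F\|_\infty$ is the essential supremum of the largest
singular value of $\wh F$.

\section{Basic concepts of anisotropy-based analysis}
\label{sect:background}

The setting is that of \cite{VKS96,DVKS,TKT}. A disturbance is
obtained by passing standard $m$-dimensional Gaussian white noise
through a nonzero shaping filter $G\in\calH_2^{m\times m}$. Its
\emph{mean anisotropy} is
\begin{equation}\label{eq:ma}
 \MA(G)
 =-\frac12\Bigl\langle\ln\det\frac{m\wh G\wh G^*}{\|G\|_2^2}\Bigr\rangle
 =m\ln\frac{\|G\|_2}{\sqrt m}-\langle\ln|\det\wh G|\rangle .
\end{equation}
This quantity is well defined and satisfies
\begin{equation}\label{eq:nonneg}
 0\leqslant\MA(G)\leqslant+\infty .
\end{equation}
Indeed, put $Y:=m\wh G\wh G^*/\|G\|_2^2$. The inequality
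$\ln t\leqslant t-1$, applied to the eigenvalues of $Y$, gives
$\ln\det Y\leqslant\tr Y-m$, and the right-hand side has zero
average. Note that $\MA(G)$ is finite exactly when $\ln|\det\wh G|$
is integrable.

For $0\leqslant a<+\infty$, let $\calG_a$ be the set of nonzero
$G\in\calH_2^{m\times m}$ with $\MA(G)\leqslant a$. The
\emph{$a$-anisotropic norm} of $F\in\calH_\infty^{p\times m}$ is
\begin{equation}\label{eq:anorm}
 \sn F\sn_a:=\sup_{G\in\calG_a}\frac{\|FG\|_2}{\|G\|_2}.
\end{equation}

\section{Strict anisotropic norm bounded real lemma}\label{sect:main}

Consider an LDTI system $F$ with $n$ states, $m$ inputs and $p$
outputs,
\begin{equation}\label{eq:plant}
 \begin{bmatrix}x_{k+1}\\ z_k\end{bmatrix}
 =\begin{bmatrix}A&B\\ C&D\end{bmatrix}
 \begin{bmatrix}x_k\\ w_k\end{bmatrix},
\end{equation}
where the matrices are real and $\rho(A)<1$. The transfer functions
from the input to the state and to the output are
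\begin{equation}\label{eq:tf}
 X(z):=z(I_n-zA)^{-1}B,\qquad F(z)=CX(z)+D .
\end{equation}
They are rational and have no poles in $|z|\leqslant1$.

\subsection{Main result: a direct proof}

The following statement is Theorem~1 of \cite{TKT}.

\begin{theorem}\label{th:main}
Let $F$ be the system \eqref{eq:plant} with $\rho(A)<1$, and let
$a\geqslant0$, $\gamma>0$. Suppose that a scalar
$q\in(0,\min(\gamma^{-2},\|F\|_\infty^{-2}))$ and a real
$(n\times n)$-matrix $R=R^\T\succ0$ satisfy
\begin{equation}\label{eq:det}
 \bigl(\det(I_m-B^\T RB-qD^\T D)\bigr)^{1/m}>(1-q\gamma^2)\,\e^{2a/m}
\end{equation}
and
\begin{equation}\label{eq:lmi}
 \begin{bmatrix}A^\T RA-R&A^\T RB\\ B^\T RA&B^\T RB-I_m\end{bmatrix}
 +q\begin{bmatrix}C^\T\\ D^\T\end{bmatrix}
 \begin{bmatrix}C&D\end{bmatrix}\prec0 .
\end{equation}
Then $\sn F\sn_a<\gamma$.
\end{theorem}

We first recall a consequence of Jensen's formula
\cite[Theorem~15.18]{R}. If $f$ is a scalar rational function with no
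poles in $|z|\leqslant1$ and $f(0)\neq0$, then $\ln|\wh f|$ is
integrable and
\begin{equation}\label{eq:jensen}
 \langle\ln|\wh f|\rangle\geqslant\ln|f(0)| .
\end{equation}
To see this, write $f(z)=f(0)\prod_j(1-\lambda_jz)/\prod_k(1-\mu_kz)$
with $|\mu_k|<1$, and apply the classical integral
$\langle\ln|1-\lambda\e^{i\omega}|\rangle=\ln\max(1,|\lambda|)$ to
each factor. This inequality limits how much a square filter can
attenuate a disturbance of bounded mean anisotropy.

\begin{lemma}\label{lem:gain}
Let $H$ be a rational $(m\times m)$-matrix function with no poles in
$|z|\leqslant1$ and $\det H(0)\neq0$. Then every $G\in\calG_a$
satisfies
\[
 \|HG\|_2\geqslant\e^{-a/m}\,|\det H(0)|^{1/m}\,\|G\|_2 .
\]
\end{lemma}

\begin{proof}
Both $\ln|\det\wh G|$ and $\ln|\det\wh H|$ are integrable. In
particular, $HG$ is a nonzero element of $\calH_2^{m\times m}$. Using
in turn \eqref{eq:nonneg}, \eqref{eq:ma}, and \eqref{eq:jensen} with
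$f=\det H$, we obtain
\begin{align*}
 0\leqslant\MA(HG)
 &=\MA(G)+m\ln\frac{\|HG\|_2}{\|G\|_2}-\langle\ln|\det\wh H|\rangle\\
 &\leqslant a+m\ln\frac{\|HG\|_2}{\|G\|_2}-\ln|\det H(0)| .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Denote the left-hand side of \eqref{eq:lmi} by $-M$. Then $M\succ0$,
and its lower right block is $\Delta:=I_m-B^\T RB-qD^\T D\succ0$.
Completing the square gives
\begin{equation}\label{eq:square}
 M=:\begin{bmatrix}P&N^\T\\ N&\Delta\end{bmatrix}\succcurlyeq K^\T K,
 \qquad
 K:=\begin{bmatrix}\Delta^{-1/2}N&\Delta^{1/2}\end{bmatrix},
\end{equation}
because the only nonzero block of $M-K^\T K$ is the Schur complement
$P-N^\T\Delta^{-1}N\succcurlyeq0$. Define the filter
\[
 H(z):=K\begin{bmatrix}X(z)\\ I_m\end{bmatrix}.
\]
It is rational, has no poles in $|z|\leqslant1$, and satisfies
$H(0)=\Delta^{1/2}$ since $X(0)=0$.

By \eqref{eq:tf}, $X=z(AX+B)$. Hence, on the circle $|z|=1$, the two
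terms containing $R$ cancel in
\begin{equation}\label{eq:freq}
\begin{split}
 H^*H&\preccurlyeq
 \begin{bmatrix}X\\ I_m\end{bmatrix}^*M
 \begin{bmatrix}X\\ I_m\end{bmatrix}\\
 &=X^*RX-(AX+B)^*R(AX+B)+I_m-qF^*F
 =I_m-qF^*F .
\end{split}
\end{equation}
Let $G\in\calG_a$. Multiply \eqref{eq:freq} by $\wh G^*$ on the left
and by $\wh G$ on the right, take the trace, and average over
frequencies. Together with Lemma~\ref{lem:gain}, this yields
\[
 \|G\|_2^2-q\|FG\|_2^2\geqslant\|HG\|_2^2
 \geqslant\e^{-2a/m}(\det\Delta)^{1/m}\|G\|_2^2 .
\]
Dividing by $q\|G\|_2^2$ and taking the supremum in \eqref{eq:anorm},
we arrive at
\begin{equation}\label{eq:bound}
 \sn F\sn_a^2\leqslant\frac{1-\e^{-2a/m}(\det\Delta)^{1/m}}{q}.
\end{equation}
Condition \eqref{eq:det} says precisely that the right-hand side is
less than $\gamma^2$.
\end{proof}

\begin{remark}\label{rem:weak}
Besides $\rho(A)<1$ and $R=R^\T$, the derivation of \eqref{eq:bound}
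uses only $q>0$, $M\succcurlyeq0$ and $\Delta\succ0$. In particular,
the upper bounds on $q$ in Theorem~\ref{th:main} need not be checked.
\end{remark}

\begin{remark}
In the notation of \eqref{eq:square}, the Riccati equation of
\cite{KMT} reads $P=N^\T\Delta^{-1}N$. Any symmetric solution with
$\Delta\succ0$, stabilizing or not, makes $M\succcurlyeq0$. Thus, for
$q>0$, the bound \eqref{eq:bound} also proves the sufficiency part of
ANBRL: if such a solution satisfies the nonstrict form of
\eqref{eq:det}, then $\sn F\sn_a\leqslant\gamma$.
\end{remark}

\subsection{Bounding the anisotropic norm by convex optimization}

Theorem~2 of \cite{TKT} restates the criterion so that it is linear
in $\gamma^2$. It follows from the same estimate.

\begin{theorem}\label{th:linear}
Let $F$ be the system \eqref{eq:plant} with $\rho(A)<1$. Suppose that
a scalar $\eta>0$ and a real $(n\times n)$-matrix
$\Phi=\Phi^\T\succ0$ satisfy
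\begin{equation}\label{eq:lmi2}
 \begin{bmatrix}
 A^\T\Phi A-\Phi+C^\T C&A^\T\Phi B+C^\T D\\
 B^\T\Phi A+D^\T C&B^\T\Phi B+D^\T D-\eta I_m
 \end{bmatrix}\prec0 .
\end{equation}
Then, for every $a\geqslant0$,
\begin{equation}\label{eq:bound2}
 \sn F\sn_a^2\leqslant
 \eta-\e^{-2a/m}\bigl(\det(\eta I_m-B^\T\Phi B-D^\T D)\bigr)^{1/m}.
\end{equation}
In particular, $\sn F\sn_a<\gamma$ whenever $\gamma>0$ and the
right-hand side is less than $\gamma^2$.
\end{theorem}

\begin{proof}
Put $q:=1/\eta$ and $R:=\Phi/\eta$. After division by $\eta$,
\eqref{eq:lmi2} becomes \eqref{eq:lmi}. By Remark~\ref{rem:weak}, the
bound \eqref{eq:bound} holds, and it coincides with
\eqref{eq:bound2}.
\end{proof}

\subsection{Limiting cases}

The two extreme cases discussed in \cite{TKT} are visible in
\eqref{eq:bound2}. For $a=0$, one has $\sn F\sn_0=\|F\|_2/\sqrt m$
\cite{VKS96}. Fix $\Phi\succ0$ with $A^\T\Phi A-\Phi+C^\T C\prec0$.
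Then \eqref{eq:lmi2} holds for all large $\eta$, and letting
$\eta\to+\infty$ in \eqref{eq:bound2} gives the familiar estimate
$\|F\|_2^2\leqslant\tr(B^\T\Phi B+D^\T D)$.

If instead $\eta$ and $\Phi$ are fixed and $a\to+\infty$, the
determinant term vanishes, while $\sn F\sn_a\to\|F\|_\infty$
\cite{VKS96}. What remains is $\|F\|_\infty^2\leqslant\eta$, the
estimate supplied by the $\calH_\infty$ Bounded Real Lemma.

\section{Conclusion}\label{sect:conclusion}

We have proved the sufficient condition of \cite{TKT} for stable LDTI
systems by completing a square and applying Jensen's formula. The
proof gives each of the two inequalities in the criterion a plain
role. The LMI provides a filter $H$ such that $\sqrt q\,F$ and $H$
together deliver no more power than they receive. The determinant
inequality ensures that $H$ takes enough of this power, from every
disturbance of mean anisotropy at most $a$, to leave $F$ with a gain
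below $\gamma$.

\end{document}
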